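# Optimal Private Matrix Factorizations via a Nearest-Point Argument

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal matrix mechanism for an invertible linear query $S$ is unique, and is given by a formula in the unique fixed point of an explicit map. This theorem of McMahan, Rush and Thakurta was proved by matrix calculus and the Karush–Kuhn–Tucker conditions. We give a short proof of the full statement that uses no derivatives, optimality conditions, duality theorems or fixed-point theorems.

The fixed point is the vector of squared column lengths of the matrix nearest to $S$ with orthogonal columns. A single completed square underlies this fact, and also gives optimality, uniqueness and strict convexity.

## 1. Introduction

Suppose that a vector $x\in\mathbb R^n$ arrives one entry at a time, and that $Sx$ must be released online with $(\varepsilon,\delta)$ differential privacy. Here $S$ is invertible and lower triangular. The leading example is the prefix-sum matrix.

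Each factorization $S=WH$ gives a *matrix mechanism* (Li et al., 2015), which outputs $W(Hx+z)$ for Gaussian noise $z$. McMahan et al. (2022) showed that the factorization with least expected squared error is essentially unique, and characterized it by a fixed-point equation. Their Theorem 3.1, with its streaming consequence, is our subject.

**Proofs by convex optimization** The original proof starts from a minimizer of $\operatorname{tr}(S^*SX^{-1})$, where $X=H^*H$. An eigenvalue bound gives existence, a second derivative gives uniqueness, and a directional derivative shows that the constraints are tight. Lagrange multipliers then produce the fixed point, and the Karush–Kuhn–Tucker (KKT) conditions give the converse. Denisov et al. (2022) quote the first three facts from Yuan et al. (2016), and add a dual lower bound.

**Work on the fixed-point equation** The closest work to ours is Rush (2026), which proves global convergence of the fixed-point iteration. It treats the fixed point as the maximizer of a strictly concave potential, and bounds that potential below using the polar decomposition. The same equation arises in quantum state discrimination (Belavkin, 1975; Mochon, 2006; Singal and Ghosh, 2014).

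**A nearest-point view** We construct the solution first and check it afterwards. The construction is a decomposition

$$S=QX,\qquad Q\text{ has orthogonal columns},\qquad X\text{ is positive definite with unit diagonal}.$$

We obtain it by taking $Q$ as close to $S$ as possible. One line then shows that $X$ is strictly better than every other feasible matrix.

### 1.1. Contributions

Our contribution is a proof, given in full in Section 3. For streaming mechanisms, the theorem it establishes has the following consequence, made precise in Corollary 3.2.

**Theorem 1.1 (McMahan et al., 2022)** *Let $S$ be invertible and lower triangular. Minimizing expected squared error over streaming factorizations of $S$ reduces to a strictly convex program on a compact convex set. After normalization the optimal factorization is unique, and it is determined explicitly by the unique positive fixed point of the map $\phi$ in Eq. (3).*

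The simplification has three sources.

- **One identity replaces the calculus.** Lemma 3.1 does the work of the second-derivative computation and of KKT sufficiency. It also replaces the trace inequality used by Rush (2026).
- **The fixed point comes from projecting a vector onto a line.** We keep the column lengths of $Q$ between the extreme singular values of $S$, and show that the projection respects these bounds. No boundary case arises.
- **No unknown minimizer is analyzed.** Existence, tightness of the constraints and the eigenvalue bound are all read off the constructed matrix.

### 1.2. Preliminaries: Error Measure and Notation

**Error measure** Let $\Gamma(H)$ be the largest Euclidean column norm of $H$. When neighboring inputs differ by a bounded amount in one entry, the sensitivity of $x\mapsto Hx$ is proportional to $\Gamma(H)$, and so is the required standard deviation of the noise. At a fixed privacy level, the expected squared error is therefore a constant multiple of

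$$\mathcal L(W,H)=\Gamma(H)^2\,\|W\|_F^2. \tag{1}$$

Replacing $(W,H)$ by $(cW,H/c)$ preserves $\mathcal L$. We call a factorization *normalized* if $\Gamma(H)=1$.

**Notation** Matrices may be real or complex. Throughout, $S$ is an invertible $n\times n$ matrix with least and greatest singular values $\alpha>0$ and $\beta$. We write PD for Hermitian positive definite, $A\preceq B$ when $B-A$ is positive semidefinite, and $A^{1/2}$ for the PD square root. The vector of diagonal entries of $A$ is $\operatorname{diagpart}(A)$. Vectors in $\mathbb R^n_+$ have strictly positive entries.

**Organization** Section 2 recalls the optimization problem. Section 3 proves the theorem from the spectral theorem and the existence of a nearest point in a compact set. Section 4 compares the proof with earlier ones, and Section 5 discusses its limits.

## 2. The matrix mechanism under streaming constraints

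Call a factorization *streaming* if $W$ and $H$ are square and lower triangular. The mechanism can then be run online. Passing to $X=H^*H$ leads to the problem

$$\text{minimize}\quad f(X):=\operatorname{tr}(S^*SX^{-1})\quad\text{over PD }X\text{ with }X_{ii}\le1\text{ for all }i. \tag{2}$$

The next statement is essentially Theorem 2.1 of McMahan et al. (2022). We use it only for Corollary 3.2, and prove it in Appendix A.

**Proposition 2.1** *If $S=WH$ is normalized, with any inner dimension, then $H^*H$ is feasible for Eq. (2) and $\mathcal L(W,H)\ge f(H^*H)$, with equality when $H$ is square. Every PD matrix $X$ equals $H^*H$ for exactly one square lower-triangular matrix $H=\psi(X)$ with positive diagonal.*

## 3. Constructing the optimal $W,H$ pair

For $v\in\mathbb R^n_+$, put $D=\operatorname{diag}(v)^{1/2}$ and define

$$\phi(v)=\operatorname{diagpart}\big((DS^*SD)^{1/2}\big),\qquad X_v=D^{-1}(DS^*SD)^{1/2}D^{-1}. \tag{3}$$

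The matrix $X_v$ is PD, with diagonal entries $\phi(v)_i/v_i$. Thus **$v$ is a fixed point of $\phi$ exactly when $X_v$ has unit diagonal**. Multiplying out gives $X_vD^2X_v=S^*S$, or equivalently

$$(SX_v^{-1})^*(SX_v^{-1})=\operatorname{diag}(v). \tag{4}$$

For an $n\times n$ matrix $Q$, we compare $f$ with the following affine function of $X$:

$$\ell_Q(X)=2\operatorname{Re}\operatorname{tr}(Q^*S)-\operatorname{tr}(Q^*QX).$$

**Lemma 3.1** *For every $Q$ and every PD $X$, we have $\ell_Q(X)\le f(X)$, with equality if and only if $S=QX$.*

**Proof** Expanding the square gives $\|(S-QX)X^{-1/2}\|_F^2=f(X)-\ell_Q(X)$. ∎

**Lemma 3.2** *The map $\phi$ has a fixed point $\lambda\in\mathbb R^n_+$ with $X_\lambda\succeq(\alpha/\beta)I$.*

**Proof** The $n\times n$ matrices whose columns are orthogonal, with lengths in $[\alpha,\beta]$, form a nonempty compact set. Let $Q$ be a point of this set nearest to $S$ in Frobenius norm. Write $Q^*Q=\operatorname{diag}(\lambda)$, $D=\operatorname{diag}(\lambda)^{1/2}$ and $X=X_\lambda$.

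*Step 1: $S=QX$.* By Eq. (4), the matrix $R=SX^{-1}$ satisfies $R^*R=Q^*Q$. So $R$ lies in the set and has the same norm as $Q$. Since $Q$ is at least as near to $S$, we have $\operatorname{Re}\operatorname{tr}(Q^*S)\ge\operatorname{Re}\operatorname{tr}(R^*S)$. Hence $\ell_Q(X)\ge\ell_R(X)=f(X)$, and Lemma 3.1 forces $S=QX$.

*Step 2: a spectral bound.* Every vector $z$ satisfies $\|DXz\|=\|QXz\|=\|Sz\|$, so the eigenvalues of $DX$ have modulus in $[\alpha,\beta]$. As $DX$ is similar to the PD matrix $D^{1/2}XD^{1/2}$,

$$\alpha I\preceq D^{1/2}XD^{1/2}\preceq\beta I. \tag{5}$$

In particular, $X\succeq\alpha D^{-1}\succeq(\alpha/\beta)I$.

*Step 3: unit diagonal.* Let $q_1,\dots,q_n$ be the columns of $Q$. The $i$th column of $S$ is $\sum_jX_{ji}q_j$, so its orthogonal projection onto the line through $q_i$ is $X_{ii}q_i$. This vector has length $D_{ii}X_{ii}$, which lies in $[\alpha,\beta]$ by Eq. (5). If $X_{ii}\ne1$, substituting it for $q_i$ would give a point of the set strictly nearer to $S$. Hence every $X_{ii}=1$, that is, $\phi(\lambda)=\lambda$. ∎

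We can now prove the main theorem.

**Theorem 3.1 (McMahan et al., 2022)** *Let $S$ be any invertible square matrix.*

1. *The map $\phi$ has exactly one fixed point $\lambda\in\mathbb R^n_+$.*
2. *Eq. (2) has exactly one minimizer $X^\star$. It equals $X_v$ for $v=\lambda$ and for no other $v$.*
3. *The function $f$ is strictly convex on PD matrices, and $X^\star$ is also its unique minimizer on the compact convex set*
$$K=\{X=X^*:\ X\succeq(\alpha/\beta)I,\ \ X_{ii}=1\text{ for all }i\}.$$

**Proof** Let $\lambda$ be any fixed point. One exists by Lemma 3.2. Put $X=X_\lambda$ and $Q=SX^{-1}$. Then $X$ has unit diagonal, and $Q^*Q=\operatorname{diag}(\lambda)$ by Eq. (4). Every feasible $Y\ne X$ has $QY\ne S$, so Lemma 3.1 gives

$$f(Y)>\ell_Q(Y)=\ell_Q(X)+\sum_i\lambda_i(1-Y_{ii})\ge\ell_Q(X)=f(X). \tag{6}$$

Thus Eq. (2) has a unique minimizer $X^\star$, and $X_\lambda=X^\star$ for every fixed point $\lambda$. Since Eq. (4) recovers $v$ from $X_v$, claims 1 and 2 follow.

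For claim 3, let $Z=tY_1+(1-t)Y_2$, with $Y_1\ne Y_2$ PD and $0<t<1$. Lemma 3.1 with $R=SZ^{-1}$ gives

$$f(Z)=\ell_R(Z)=t\,\ell_R(Y_1)+(1-t)\,\ell_R(Y_2)<t f(Y_1)+(1-t)f(Y_2).$$

The set $K$ is closed and convex. It is bounded because its elements are PD with trace $n$. It consists of feasible matrices, and contains $X^\star$ by Lemma 3.2. ∎

*Remark.* Convexity played no part in claims 1 and 2. We proved it because the original theorem asserts it.

The same lines give the associated uniqueness statements.

**Corollary 3.1** *There is exactly one decomposition $S=QX$ in which $Q$ has orthogonal columns and $X$ is PD with unit diagonal. Equivalently, $(X^\star,\lambda)$ is the only solution of $S^*S=X\operatorname{diag}(v)X$ with such an $X$. The factor $Q$ is the unique nearest matrix to $S$ with orthogonal columns, and*

$$f(X^\star)=\sum_i\lambda_i=\|S\|_F^2-\|S-Q\|_F^2.$$

**Proof** Lemma 3.2 constructs a decomposition. Eq. (6) applies to any such decomposition, with the squared column lengths of $Q$ as weights. So $X=X^\star$ and $Q=S(X^\star)^{-1}$. Also $f(X^\star)=\operatorname{tr}(Q^*QX^\star)=\sum_i\lambda_i$. Finally, if $R^*R$ is diagonal, then

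$$\|S\|_F^2-\|S-R\|_F^2=\ell_R(I)=\ell_R(X^\star)\le f(X^\star),$$

with equality exactly when $R=Q$. ∎

**Corollary 3.2** *Suppose that $S$ is also lower triangular. Then $H^\star=\psi(X_\lambda)$ and $W^\star=S(H^\star)^{-1}$ form a streaming factorization that minimizes $\mathcal L$ over all factorizations of any inner dimension. It is the only optimal normalized streaming factorization in which $H$ has positive diagonal.*

**Proof** Both factors are lower triangular, and the columns of $H^\star$ are unit vectors. By Proposition 2.1 and Theorem 3.1, every normalized factorization satisfies

$$\mathcal L(W,H)\ge f(H^*H)\ge f(X^\star)=\mathcal L(W^\star,H^\star).$$

Equality requires $H^*H=X^\star$. If $H$ is square and lower triangular with positive diagonal, this means $H=\psi(X^\star)$. ∎

Together with claim 3 of Theorem 3.1, this proves Theorem 1.1.

## 4. Comparison to earlier proofs

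### 4.1. Steps removed

Table 1 lists the tools that each argument uses.

| Task | McMahan et al. (2022) | Rush (2026) | This paper |
|---|---|---|---|
| Existence | Eigenvalue inequalities and compactness | Coercivity and avoidance of the boundary | Nearest point and Eq. (5) |
| Tight constraints | Directional derivative | Not treated | Same as the fixed-point equation |
| Fixed-point equation | Matrix gradient and Lagrange multipliers | Gradient of the trace of a matrix square root | Lemma 3.1 and projection onto a line |
| The fixed point solves Eq. (2) | KKT sufficiency | Not treated | Lemma 3.1 |
| Uniqueness | Strict convexity of $f$ | Lieb's concavity theorem | Lemma 3.1 |
| Strict convexity of $f$ | Second derivative | Not treated | Lemma 3.1 |

Table 1: Ingredients of the three arguments. The aim of Rush (2026) is convergence of the iteration, so it covers only part of Theorem 3.1.

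The quantum literature also uses more machinery to reach the fixed point. Mochon (2006) differentiates an inverse matrix square root, proves that a Jacobian is positive definite, and finishes with a topological argument. Singal and Ghosh (2014) use the optimality conditions of a semidefinite program together with results of Belavkin and Mochon.

*Remark.* Our argument also bypasses a slip in Proposition B.1 of McMahan et al. (2022). The second derivative stated there is positive even when the two endpoints coincide and the function is constant. The strict convexity deduced from it is nevertheless true.

### 4.2. Ideas borrowed

Lemma 3.1 is a standard completion of the square. Step 1 is a case of the classical orthogonal Procrustes theorem (Schönemann, 1966), derived here from that square. Approximation by matrices with orthogonal columns, alternating between directions and lengths, was studied by Everson (1998).

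For the present problem, Steps 1 and 3 correspond to the update $v_i\mapsto\phi(v)_i^2/v_i$ of Rush (2026). That paper also identifies $\operatorname{diag}(\lambda)$ as the diagonal matrix nearest to $S^*S$ in the Bures–Wasserstein distance. The last sentence of Corollary 3.1 restates this fact and the tight dual bound of Denisov et al. (2022).

McMahan et al. (2022) mention an argument of Denisov that obtains a fixed point from Brouwer's theorem, without uniqueness. Confinement to a spectral interval is familiar from work on Gaussian Wasserstein barycenters (Agueh and Carlier, 2011).

What we add is the observation that Eq. (5) turns the nearest-point problem into a complete existence proof, and that the one square in Lemma 3.1 supplies the rest of the theorem.

## 5. Future work and open problems

The proof uses $\alpha>0$, and the theorem can fail without it. If $S^*S=aa^*$ with $a=(1,2)^\top$, then $\phi(v)_i/v_i=a_i^2/\sqrt{v_1+4v_2}$, so there is no positive fixed point. It would be useful to have an equally short description of all optimal factorizations for singular $S$.

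When one person contributes to several entries of the stream, the constraints also involve off-diagonal entries of $X$ (Choquette-Choo et al., 2023). Lemma 3.1 still applies, but we do not know an analogue of the column-by-column projection in Step 3.

## Appendix A. Proof of Proposition 2.1

**Proof** Since $S=WH$ is invertible, $H$ is injective and $H^*H$ is PD. The diagonal entries of $H^*H$ are the squared column norms of $H$, so they are at most $1$. The matrix $\Pi=H(H^*H)^{-1}H^*$ is an orthogonal projection, and equals $I$ when $H$ is square. The first claim follows from

$$f(H^*H)=\operatorname{tr}(W\Pi W^*)\le\|W\|_F^2=\mathcal L(W,H).$$

For the second, let $J$ be the permutation matrix that reverses the coordinates, and put $L=JH^*J$ for a square matrix $H$. Then $H$ is lower triangular with positive diagonal exactly when $L$ is, and $H^*H=X$ exactly when $LL^*=JXJ$. The PD matrix $JXJ$ has exactly one such factor $L$, its Cholesky factor. ∎
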